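\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Convergence rates in $\ell^1$-regularization from a single dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flemming and Hegland proved a variational inequality, and with it a convergence
rate, for $\ell^1$-regularization with non-sparse solutions and nonsmooth bases.
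We give a simpler proof of their theorem, with the same assumption, constant and
rate function. One explicit source element expresses the error as a sum of three
duality pairings, and bounding each pairing gives the inequality. The convergence
rate for the discrepancy principle is derived in full as well. An example shows
that the constant in the inequality is sharp.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52

\section{Introduction}

In $\ell^1$-regularization, minimizers $\xad$ of
\begin{equation}\label{eq:tikh}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1\to\min_{x\in\ell^1},
\qquad 1\le p<\infty,\quad\alpha>0,
\end{equation}
serve as approximations to a solution $\xdag\in\ell^1$ of
\begin{equation}
Ax=y.
\end{equation}
Here $A$ is a bounded linear operator from the real sequence space
$\ell^1=\ell^1(\N)$ into a real Banach space $Y$, and the data satisfy
$\|y-\yd\|_Y\le\delta$ with $\delta>0$. The solution $\xdag$ may have infinitely
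many nonzero components. As in \cite{FH15}, the images $Ae^{(k)}$ of the unit
sequences are assumed to tend weakly to zero. This is needed only for the
existence of minimizers: $A^*$ then maps into $c_0$, so the coercive functional
in \eqref{eq:tikh} is weak$^*$ lower semicontinuous. For each $\alpha$ we let
$\xad$ be any one minimizer.

Burger, Flemming and Hofmann \cite{BFH13} obtained rates for $\|\xad-\xdag\|_1$
when every $e^{(k)}$ lies in the range of $A^*$. Flemming and Hegland showed that
this requirement fails in simple examples and that an approximate version of it
suffices \cite[Theorem~3.6]{FH15}. Their hypothesis was generalized by Flemming,
Hofmann and Veseli\'c \cite{FHV16}, and Flemming and Gerth \cite{FG18} found that,
in the present setting, a condition of this type holds for every injective $A$.

This article concerns the proof of the theorem of Flemming and Hegland.
Section~\ref{s:known} recalls their hypothesis and the existing arguments.
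Section~\ref{s:main} contains the theorem and the new proof, which uses no result
from the cited papers. Section~\ref{s:example} treats the sharpness of the constant.

\section{Source sets and the known route to convergence rates}\label{s:known}

The following notion and the assumption built on it are due to \cite{FH15}.

\begin{definition}[source sets]\label{df:s}
Let $c\in[0,1)$ and $n\in\N$. The \emph{source set} $S^{(n)}(c)$ consists of the
tuples $f=(f^{(n,1)},\ldots,f^{(n,n)})\in(Y^*)^n$ such that
\begin{itemize}
\item[(i)] $[A^*f^{(n,k)}]_l=e^{(k)}_l$ whenever $k,l\le n$,
\item[(ii)] $\sum_{k=1}^n\bigl|[A^*f^{(n,k)}]_l\bigr|\le c$ whenever $l>n$.
\end{itemize}
\end{definition}

\begin{assumption}\label{as:source}
There is $c\in[0,1)$ such that $S^{(n)}(c)\neq\emptyset$ for every $n\in\N$.
\end{assumption}

The earlier proofs known to us share one plan. Write $h=x-\xdag$, let $P_n$ be the
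truncation after $n$ components, and let $Q_n=I-P_n$. First, the source elements
are used to estimate the head of $h$ by its tail,
\begin{equation}\label{eq:old1}
\|P_nh\|_1\le c\|Q_nh\|_1+\|Ah\|_Y\sum_{k=1}^n\|f^{(n,k)}\|_{Y^*}.
\end{equation}
Second, the norms of $h$, $x$ and $\xdag$ are split into heads and tails, and
triangle inequalities on both parts lead to
\begin{equation}\label{eq:old2}
\|h\|_1\le\|x\|_1-\|\xdag\|_1+2\|P_nh\|_1+2\|Q_n\xdag\|_1
\end{equation}
(see \cite[Lemma~5.1]{BFH13}) or to a weighted form of it. Third, the two
estimates are combined so that the unknown head and tail terms drop out.

This plan underlies \cite{FH15}, as well as \cite[Theorem~2.2]{FHV16} and
\cite[Corollary~11]{FG18}, where the first step is shortened by using one source
element that interpolates the signs of $P_nh$. It is also the standard plan in
compressed sensing, where an estimate like \eqref{eq:old1} is called a robust null
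space property. Finite-dimensional counterparts of the inequality proved below are
\cite[Theorem~3]{JN11} and \cite[Theorem~4.20]{FR13}.

\begin{remark}
An element of the range of $A^*$ that is bounded by one and interpolates the signs
of the \emph{solution} is known as a dual certificate. This is a classical tool,
see \cite{Fuchs04,GHS11} and, for non-sparse solutions, \cite[Section~3]{HRS14}.
Interpolation of the signs of the \emph{error} is taken from \cite{FHV16}. Our
contribution is to interpolate a weighted difference of the two sign sequences,
which makes \eqref{eq:old1}, \eqref{eq:old2} and their combination unnecessary.
\end{remark}

\section{Convergence rates from a single dual certificate}\label{s:main}

The theorem asserts the following condition, formulated as in \cite{FH15}.

\medskip\noindent\textbf{Condition (VIE).}
For all $x\in\ell^1$,
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|Ax-A\xdag\|_Y),
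\end{equation}
where $\beta\in(0,1]$ is a constant and $\varphi:[0,\infty)\to[0,\infty)$ is
concave, non-decreasing and continuous with $\varphi(0)=0$.

\medskip
The discrepancy principle is in use in two forms, and we cover both. Set
$s(\alpha):=\|A\xad-\yd\|_Y/\delta$.
\begin{itemize}
\item The \emph{two-sided} principle, with fixed $\tau\ge1$, accepts any $\alpha_*$
with $1\le s(\alpha_*)\le\tau$.
\item The \emph{sequential} principle \cite{AHM14,HM12}, with fixed $\tau>1$,
$q\in(0,1)$ and $\alpha_0>0$, takes the first $\alpha_*$ among
$\alpha_0,q\alpha_0,q^2\alpha_0,\ldots$ with $s(\alpha_*)\le\tau$.
\end{itemize}
The rate in \cite{FH15} is obtained by citing \cite[Theorem~2]{HM12}, which
concerns the sequential form.

\begin{theorem}[Flemming and Hegland]\label{th:main}
Suppose that Assumption~\ref{as:source} holds.
\begin{itemize}
\item[(a)] Condition (VIE) holds with $\beta=\frac{1-c}{1+c}$ and
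\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\left(\sum_{k>n}|\xdag_k|
+\frac{t}{1+c}\inf_{f\in S^{(n)}(c)}\sum_{k=1}^n\|f^{(n,k)}\|_{Y^*}\right).
\end{equation}
\item[(b)] If $\alpha_*$ is chosen by either form of the discrepancy principle, then
\[
\|x_{\alpha_*}^\delta-\xdag\|_1=\mathcal O(\varphi(\delta))
\quad\text{as }\delta\to0.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $x\in\ell^1$, $n\in\N$ and $f\in S^{(n)}(c)$. With $h:=x-\xdag$ and signs
taken componentwise, put
\[
\eta:=\sum_{k=1}^n\bigl(\beta\sgn h_k-\sgn\xdag_k\bigr)f^{(n,k)},
\qquad \xi:=\beta\sgn h-A^*\eta.
\]
By (i), $\xi_l=\sgn\xdag_l$ for $l\le n$. By (ii),
$|\xi_l|\le\beta+(1+\beta)c=1$ for $l>n$. Hence, term by term,
\begin{align*}
\beta\|h\|_1&=\la\xi,x\ra-\la\xi,\xdag\ra+\la\eta,Ah\ra\\
&\le\|x\|_1-\Bigl(\|\xdag\|_1-2\sum_{k>n}|\xdag_k|\Bigr)
+(1+\beta)\|Ah\|_Y\sum_{k=1}^n\|f^{(n,k)}\|_{Y^*}.
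\end{align*}
Since $1+\beta=\frac2{1+c}$, the infimum over $f$ and $n$ gives \eqref{eq:vi}.

The function $\varphi$ is an infimum of nonnegative, non-decreasing affine
functions. It is therefore nonnegative, non-decreasing and concave, and so
continuous on $(0,\infty)$. Finally,
$\varphi(0)\le\varphi(0+)\le2\sum_{k>n}|\xdag_k|$ for every $n$, whence
$\varphi(0)=\varphi(0+)=0$.
\end{proof}

The sequence $\xi$ is the certificate of the title. It also explains the value of
$\beta$, which is the largest number with $\beta+(1+\beta)c\le1$.

For part (b) we condense known ideas into one inequality. The two-sided case is
standard (see \cite[Proposition~14]{FG18}), and bounding $\alpha_*$ from below by
means of the last rejected parameter is the approach of Hofmann and Math\'e
\cite{HM12}.

\begin{proof}[Proof of (b)]
Let $\alpha>0$ and $s=s(\alpha)$. Comparing $\xad$ with $\xdag$ in \eqref{eq:tikh}
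and using Bernoulli's inequality, we get
\[
\|\xad\|_1-\|\xdag\|_1\le\frac{1-s^p}{p}\,\frac{\delta^p}{\alpha}
\le(1-s)\frac{\delta^p}{\alpha}.
\]
Moreover $\|A\xad-A\xdag\|_Y\le(1+s)\delta$, and
$\varphi((1+s)\delta)\le(1+s)\varphi(\delta)$ by concavity. Thus \eqref{eq:vi}
yields
\begin{equation}\label{eq:err}
0\le\beta\|\xad-\xdag\|_1\le(1-s)\frac{\delta^p}{\alpha}+(1+s)\varphi(\delta).
\end{equation}
For $1\le s\le\tau$ the right-hand side is at most $(1+\tau)\varphi(\delta)$,
which settles the two-sided principle.

In the sequential principle, a rejected $\alpha$ has $s>\tau>1$, so
\eqref{eq:err} forces
\begin{equation}\label{eq:rej}
\frac{\delta^p}{\alpha}\le\frac{s+1}{s-1}\,\varphi(\delta)
\le\frac{\tau+1}{\tau-1}\,\varphi(\delta).
\end{equation}
This fails for small $\alpha$, so the search stops. At the accepted parameter,
\eqref{eq:err} gives
\[
\beta\|x_{\alpha_*}^\delta-\xdag\|_1
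\le\frac{\delta^p}{\alpha_*}+(1+\tau)\varphi(\delta).
\]
If $\alpha_*<\alpha_0$, then $\alpha_*/q$ was rejected, and \eqref{eq:rej} shows
$\delta^p/\alpha_*\le\frac{\tau+1}{q(\tau-1)}\varphi(\delta)$.
If $\alpha_*=\alpha_0$, note that (i) implies
$\|A\|\,\|f^{(n,1)}\|_{Y^*}\ge1$ for all $n$ and all $f\in S^{(n)}(c)$. By
\eqref{eq:phi} this gives $\delta\le\|A\|\varphi(\delta)$, and so
$\delta^p/\alpha_*\le\frac{\|A\|}{\alpha_0}\varphi(\delta)$ for $\delta\le1$.
\end{proof}

\begin{remark}\label{rem:later}
The proof of (a) also works under the later hypotheses
\cite[Assumption~2.1]{FHV16} and \cite[Condition~4]{FG18}. For certain index sets
$M$ of size $n$, these provide for each $\sigma\in\{-1,1\}^M$ an element
$\eta_\sigma\in Y^*$ of norm at most a constant $\gamma_n$ such that
$A^*\eta_\sigma$ equals $\sigma$ on $M$ and is bounded by $c$ elsewhere. Convex
combinations provide such elements for all $\sigma\in[-1,1]^M$, as observed in
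\cite[Section~2.1]{JN11}. Now take $\eta=(1+\beta)\eta_\sigma$ with
$\sigma_k=(\beta\sgn h_k-\sgn\xdag_k)/(1+\beta)$. The same two lines give
\[
\beta\|h\|_1\le\|x\|_1-\|\xdag\|_1+2\sum_{k\notin M}|\xdag_k|
+\frac{2\gamma_n}{1+c}\|Ah\|_Y,
\]
from which the variational inequalities of both papers follow by taking infima.
\end{remark}

\section{An example: sharpness of the constant}\label{s:example}

As long as the rate function \eqref{eq:phi} is kept, $\beta$ cannot be replaced by
a larger constant depending only on $c$. For $c=0$ we already have $\beta=1$, the
largest value admitted in Condition (VIE). The example covers the other values
of $c$.

\begin{example}[two almost parallel columns]
For $c\in(0,1)$ and $\varepsilon>0$ let $A:\ell^1\to\ell^2$ be given by
\[
Ax:=\bigl(x_1+cx_2,\ \varepsilon x_2,\ \tfrac13x_3,\ \tfrac14x_4,\ \ldots\bigr).
\]
Then $A^*\eta=(\eta_1,\,c\eta_1+\varepsilon\eta_2,\,\frac13\eta_3,\ldots)$. The
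range of $A^*$ contains every $e^{(k)}$, so Assumption~\ref{as:source} holds with
this $c$. Since $e^{(1)}\in S^{(1)}(c)$, the solution $\xdag=e^{(1)}$ has
$\varphi(t)\le\frac{2t}{1+c}$. For $x=\frac1ce^{(2)}$ we find
\[
\|x-\xdag\|_1=\frac{1+c}{c},\qquad
\|x\|_1-\|\xdag\|_1=\frac{1-c}{c},\qquad
\|Ax-A\xdag\|_{\ell^2}=\frac\varepsilon c.
\]
If \eqref{eq:vi} holds with a constant $\beta'$ in place of $\beta$, then
\[
\beta'\le\frac{1-c}{1+c}+\frac{2\varepsilon}{(1+c)^2},
\]
and $\varepsilon$ can be taken arbitrarily small.
\end{example}

\section{Conclusions}

The variational inequality of Flemming and Hegland follows from the decomposition
$\beta\sgn(x-\xdag)=\xi+A^*\eta$, in which $\xi$ is bounded by one and carries the
first $n$ signs of $\xdag$. Pairing this identity with $x-\xdag$ replaces both
intermediate estimates of the earlier proofs and the step that combines them. The
rates for both forms of the discrepancy principle then follow from
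\eqref{eq:err}, for all $1\le p<\infty$.

\begin{thebibliography}{99}

\bibitem{AHM14}
S.~W. Anzengruber, B.~Hofmann, and P.~Math\'e.
Regularization properties of the sequential discrepancy principle for Tikhonov
regularization in Banach spaces.
\emph{Appl. Anal.}, 93:1382--1400, 2014.

\bibitem{BFH13}
M.~Burger, J.~Flemming, and B.~Hofmann.
Convergence rates in $\ell^1$-regularization if the sparsity assumption fails.
\emph{Inverse Problems}, 29:025013, 2013. arXiv:1209.5732.

\bibitem{FG18}
J.~Flemming and D.~Gerth.
Injectivity and weak*-to-weak continuity suffice for convergence rates in
$\ell^1$-regularization.
\emph{J. Inverse Ill-Posed Probl.}, 26:85--94, 2018. arXiv:1701.03460.

\bibitem{FH15}
J.~Flemming and M.~Hegland.
Convergence rates in $\ell^1$-regularization when the basis is not smooth enough.
\emph{Appl. Anal.}, 94:464--476, 2015. arXiv:1311.1923.

\bibitem{FHV16}
J.~Flemming, B.~Hofmann, and I.~Veseli\'c.
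A unified approach to convergence rates for $\ell^1$-regularization and lacking
sparsity.
\emph{J. Inverse Ill-Posed Probl.}, 24:139--148, 2016. arXiv:1506.01582.

\bibitem{FR13}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, New York, 2013.

\bibitem{Fuchs04}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
\emph{IEEE Trans. Inform. Theory}, 50:1341--1344, 2004.

\bibitem{GHS11}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer.
Necessary and sufficient conditions for linear convergence of
$\ell^1$-regularization.
\emph{Comm. Pure Appl. Math.}, 64:161--182, 2011.

\bibitem{HM12}
B.~Hofmann and P.~Math\'e.
Parameter choice in Banach space regularization under variational inequalities.
\emph{Inverse Problems}, 28:104006, 2012.

\bibitem{HRS14}
M.~H\"ugel, H.~Rauhut, and T.~Strohmer.
Remote sensing via $\ell_1$-minimization.
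\emph{Found. Comput. Math.}, 14:115--150, 2014. arXiv:1205.1366.

\bibitem{JN11}
A.~Juditsky and A.~Nemirovski.
On verifiable sufficient conditions for sparse signal recovery via $\ell_1$
minimization.
\emph{Math. Program.}, 127:57--88, 2011. arXiv:0809.2650.

\end{thebibliography}

\noindent{\small Where an arXiv identifier is given, statement and section numbers
refer to the arXiv version.}

\end{document}
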